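# Limits of Perturbed Central Paths in Strictly Feasible Semidefinite Programs: Finite Chains with Up to Exponentially Many Arcs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Holder showed that when the cost of a linear program is perturbed linearly, one ratio of parameters decides whether the central points converge, and the central paths converge to the union of two central paths. We determine what replaces these results for semidefinite programs that are strictly feasible on both sides, without assuming strict complementarity.

Under any convergent perturbation of all the data, a subsequence of the central paths (with the barrier parameter $\mu$ bounded) converges to the unperturbed path followed by a chain of at most $2^N$ arcs in the optimal set. Here $N$ is the number of scalar variables, and each arc is a linear image of a central path. If the data are continuous semialgebraic functions of a parameter $\tau$, no subsequence is needed. There are then finitely many rational exponents $q_i$ such that, along a continuous curve $(\mu,\tau)\to 0$, the central point converges exactly when every ratio $\mu/\tau^{q_i}$ has a limit in $[0,\infty]$.

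The exponential is unavoidable. A linear cost perturbation of a strictly complementary program with $N=O(d)$ can make the limit run along the edges of a $d$-cube through all $2^d$ vertices. Deciding whether Holder's single ratio suffices is coNP-hard.

**Keywords:** Interior Point Methods, Sensitivity Analysis, Central Path, Semidefinite Programming, Set Convergence

## 1 Introduction

An infeasible-interior-point method changes its data as it runs, so the points that guide it form a surface [16]. Sensitivity analysis leads to the same surface, and in both settings one wants to know its limits. Holder [12] found them for linear programs with linearly perturbed costs. This paper finds them for semidefinite programs.

Let $\mathbb E$ be the space of symmetric matrices of order $n$ with a fixed block diagonal structure, and let $N=\dim\mathbb E$. Consider

$$\min\{\langle C,X\rangle:\mathcal AX=b,\ X\succeq0\}\quad\text{and}\quad\max\{b^Ty:\mathcal A^*y+S=C,\ S\succeq0\},\tag{1}$$

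with $C,X,S\in\mathbb E$. Linear programming is the case of blocks of order one. The data $\omega=(\mathcal A,b,C)$ are *admissible* if $\mathcal A$ is onto and both programs have positive definite feasible points. The program is *strictly complementary* if some optimal pair has $X+S\succ0$.

We use the following standard facts [7].

- Admissible data form an open set.
- If $\mathcal A$ is onto and the primal is strictly feasible, then $\omega$ is admissible exactly when the primal optimal set $\mathcal P^*$ is nonempty and compact.
- For admissible data and $\mu>0$, there is a unique feasible pair $X(\mu,\omega),S(\mu,\omega)$ with $XS=\mu I$. Its primal part minimizes $\langle C,X\rangle-\mu\ln\det X$ over the feasible region.

As $\mu\downarrow0$, the central path $X(\mu,\omega)$ converges to a point $X^*\in\mathcal P^*$ [10].

Holder's results [12, Theorems 3.2 and 4.1] concern a linear program with a fixed matrix, right-hand sides $b^k\to b$ and costs $c+\tau_k\,\delta c$, where $\mu_k,\tau_k\downarrow0$. If $\delta c$ is constant on the optimal set, the central points converge. Otherwise they converge exactly when $\mu_k/\tau_k$ does. The central paths converge as sets to the unperturbed path, followed by the central path of $\delta c$ over the optimal set. A small example shows that this description fails for (1).

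**Example 1.1** *Minimize $u+2\tau w$ subject to*

$$\begin{pmatrix}1+v&w\\ w&u\end{pmatrix}\succeq0,\qquad 1-v\ge0 .$$

*At $\tau=0$ the program is strictly complementary. Its optimal set is the segment $u=w=0$, $|v|\le1$, on which the perturbation vanishes. Yet the central point satisfies $2v/(1-v^2)=\tau^2/\mu$. It converges only if $\mu/\tau^2$ does.*

The general limits are built from the following objects.

**Definition 1.1** *An **arc** is a bounded, nonconstant map $\gamma(\eta)=GZ(\eta)G$, $\eta>0$, where $G\in\mathbb E$ and $Z$ is the central path of an admissible program on $\mathbb E$. An arc is analytic and semialgebraic, so it extends continuously to $[0,\infty]$. A **chain** for $\omega$ is a list of $r\ge0$ arcs in $\mathcal P^*$ with $\gamma_1(\infty)=X^*$ and $\gamma_{i+1}(\infty)=\gamma_i(0)$.*

The paper has three goals, all for admissible data.

1. We describe the limits of central paths under arbitrary convergent perturbations of $\mathcal A$, $b$ and $C$. Along a subsequence, the limit is the unperturbed path followed by a chain of at most $2^N$ arcs (Theorem 3.1). For a linear program with a fixed matrix, this gives a necessary and sufficient condition for set convergence under arbitrary convergent changes in $b$ and $c$ (Corollary 3.1).
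2. We characterize convergence for semialgebraic one-parameter perturbations in terms of finitely many ratios $\mu/\tau^{q_i}$ (Theorem 4.1 and Corollary 4.1). Holder's criterion remains valid for cost directions with a unique minimizer over a nontrivial optimal set (Corollary 4.2).
3. We show that this description cannot be made simple, even for linear cost perturbations of strictly complementary programs. Every polygonal curve is an affine image of a limit chain (Theorem 5.1). The largest number of arcs is $2^{\Theta(N)}$ (Theorem 5.2), and counting the arcs is #P-hard (Theorem 5.3).

Earlier work on (1) treats related but different questions. The end of one unperturbed or weighted path is studied in [4, 5, 10, 17]. Infeasible paths with residuals proportional to $\mu$ are analyzed under strict complementarity in [14, 19]. The dependence of central solutions and optimal partitions on the data is the subject of [20, 18], and limits of optimal values without strict feasibility are the subject of [21]. For linear programs, [13] precedes Holder's theorems, [8] studies degenerations of the algebraic central curve, and [22] divides the path into polynomially many curved and nearly straight parts. We know of no earlier description of the set limits for (1).

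Several of our tools are borrowed. The decomposition by scales follows the pattern of broken trajectories in Morse theory. Exponential degree bounds for the central path appear in [4]. Section 5 adapts the idea of Allamigeon, Benchimol, Gaubert and Joswig [1] of making a central path wind by a recursion on orders of magnitude. It also uses the fact that $2\times2$ blocks average orders of magnitude [3], and the comparison of a central point with the largest points of a level set [2]. Linear programs whose central paths pass near all vertices of a cube, by means of exponentially many redundant constraints, are found in [9].

Throughout, ratios take values in $[0,\infty]$, and a ratio tending to $\infty$ counts as convergent. The *gap* of a feasible point is its cost minus the optimal value. We state results for $X$. They apply to $S$ as well, since the dual can be written in primal form. We use the facts that a bounded semialgebraic function of one variable has one-sided limits, and that a semialgebraic function satisfies a nonzero polynomial equation [6].

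## 2 Preliminary Results

The first two lemmas are standard, and we include their short proofs.

**Lemma 2.1** *Let $\omega$ be admissible.*

1. *The gap of $X(\mu,\omega)$ is at most $n\mu$. A feasible $X$ with gap at most $g\mu$ satisfies $X\preceq(n+g)X(\mu,\omega)$.*
2. *If $\omega^k\to\omega$, then $X(\mu,\omega^k)$ and $S(\mu,\omega^k)$ are bounded uniformly for $0<\mu\le1$ and large $k$. If $\mu_k\to0$, the cluster points of $X(\mu_k,\omega^k)$ lie in $\mathcal P^*$.*

**Proof:** Since $C-\mu X(\mu)^{-1}$ is orthogonal to $\operatorname{null}(\mathcal A)$, every feasible $X$ satisfies

$$\langle X(\mu)^{-1},X\rangle=n+\langle C,X-X(\mu)\rangle/\mu .$$

The left side is nonnegative, and it bounds the largest eigenvalue of $X(\mu)^{-1/2}XX(\mu)^{-1/2}$. This proves part 1.

For part 2, the orthogonality of $X(\mu)-X(1)$ and $S(\mu)-S(1)$ gives

$$\langle X(\mu),S(1)\rangle+\langle X(1),S(\mu)\rangle=n(1+\mu).$$

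The matrices $X(1,\omega^k)$ and $S(1,\omega^k)$ have positive definite limits by Lemma 2.2 below, which gives the bound. As $\mu_k\to0$, every cluster pair is feasible and complementary. ■

**Lemma 2.2** *The pair $(X,S)$ is analytic in $(\mu,\omega)$ for $\mu>0$ and admissible $\omega$. For each such $\omega$ and each linear functional $\phi$, there is a nonzero real polynomial $P$ of degree at most $2^N$ with $P(\phi(X(\mu,\omega)),\mu)=0$ for all $\mu>0$.*

**Proof:** The linear constraints confine $(X,S)$ to an affine space of dimension $N$. On this space consider the $N$ quadratic equations $XS+SX=2\mu I$. At a central point, a vector in the kernel of their Jacobian with respect to $(X,S)$ satisfies $\Delta S=-\mu X^{-1}\Delta X\,X^{-1}$, as one sees in an eigenbasis of $X$. Since $\langle\Delta X,\Delta S\rangle=0$, the vector is zero. The implicit function theorem gives analyticity.

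It also shows that the path consists of smooth points of the complex solution set in $(X,S,\mu)$, and so lies in one irreducible component of dimension one. By the Bézout inequality [11], this component has degree at most $2^N$. Projecting it to the $(\phi(X),\mu)$-plane does not raise its degree. The real or imaginary part of an equation of the image is the required $P$. ■

The next lemma says that a bounded algebraic function can move at only a few scales. Write a nonzero polynomial of degree at most $D$ as $P(t,\mu)=\sum_jp_j(t)\mu^j$, and let $\|p_j\|$ be the largest absolute value of a coefficient of $p_j$. The function $\max_j\ln(\|p_j\|\mu^j)$ is convex and piecewise linear in $\ln\mu$, with slopes in $\{0,\dots,D\}$. The values of $\mu$ at which its slope changes are the *breakpoints* of $P$. There are at most $D$ of them.

**Lemma 2.3** *For all $D$, $M$ and $\varepsilon>0$ there is an $R$ with the following property. Let $P\ne0$ have degree at most $D$. Let $f$ be continuous on an interval $J\subset(0,\infty)$, with $|f|\le M$ and $P(f(\mu),\mu)=0$. If $J$ is disjoint from $[\lambda/R,R\lambda]$ for each breakpoint $\lambda$, then $f$ varies by at most $\varepsilon$ on $J$.*

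**Proof:** One index $j$ maximizes $\|p_j\|\mu^j$ throughout $J$. Suppose that $p_{j'}\neq0$ with $j'>j$. Then there is a breakpoint to the right of $J$, and $j$ is still maximal at the first one. Hence $\|p_{j'}\|\mu^{j'}\le\|p_j\|\mu^j/R$ on $J$. The case $j'<j$ is symmetric.

The equation $P=0$ now gives $|p_j(f(\mu))|\le c\|p_j\|/R$ on $J$, where $c$ depends only on $D$ and $M$. By compactness, there is a $c'>0$ such that every polynomial of norm one and degree at most $D$ exceeds $c'$ in absolute value somewhere on each interval of length $\varepsilon$ in $[-M,M]$. So for $R>c/c'$, the interval $f(J)$ has length less than $\varepsilon$. ■

We also need to know what the path looks like at one scale. For a subspace $L\subseteq\mathbb E$, let $Z_L(\eta)$ be the central path of

$$\min\{\langle I,Z\rangle:Z\in I+L,\ Z\succeq0\}.$$

This program is admissible for every $L$, because $I$ is feasible for both it and its dual. By Lemma 2.2, $Z_L(\eta)$ is jointly continuous in $\eta>0$ and in $L$, which ranges over a compact Grassmannian.

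**Lemma 2.4** *Let $\omega$ be admissible and $\nu>0$. Set $G=X(\nu,\omega)^{1/2}$ and $L=G^{-1}\operatorname{null}(\mathcal A)\,G^{-1}$. Then $X(\eta\nu,\omega)=GZ_L(\eta)G$ for all $\eta>0$.*

**Proof:** The substitution $X=GZG$ maps the feasible region to $\{Z\in I+L:Z\succeq0\}$ and changes $\ln\det$ by a constant. On the feasible region, $\langle C,X\rangle$ differs by a constant from $\nu\langle G^{-2},X\rangle=\nu\langle I,Z\rangle$. ■

## 3 Set Convergence Under Arbitrary Perturbations

The main result of this section approximates the perturbed path uniformly, all the way to $\mu=0$.

**Theorem 3.1** *Let $\omega$ be admissible and let $\omega^k\to\omega$. After passing to a subsequence, there are a chain $\gamma_1,\dots,\gamma_r$ for $\omega$ with $r\le2^N$, and positive scales with $\nu_{1,k}\to0$ and $\nu_{i+1,k}/\nu_{i,k}\to0$, such that*

$$\sup_{0<\mu\le1}\Big\|X(\mu,\omega^k)-X(\mu,\omega)-\sum_{i=1}^r\big[\gamma_i(\mu/\nu_{i,k})-\gamma_i(\infty)\big]\Big\|\to0.\tag{2}$$

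*In particular, the closures of the paths $\{X(\mu,\omega^k):0<\mu\le1\}$ converge in the Hausdorff metric to the union of the arcs and the closure of $\{X(\mu,\omega):0<\mu\le1\}$.*

The bound $\mu\le1$ can be replaced by any other, since convergence is uniform on compact subsets of $(0,\infty)$.

**Proof:** Write $X_k(\mu)=X(\mu,\omega^k)$. These functions are uniformly bounded on $(0,1]$ by Lemma 2.1.

*Choice of scales.* Apply Lemma 2.2 to each coordinate of $X_k$ and collect the breakpoints of the resulting polynomials. Pass to a subsequence along which their number is constant and all their ratios, to each other and to 1, converge. Grouping breakpoints with finite positive limiting ratios, we obtain scales

$$1=\nu_{0,k},\ \nu_{1,k},\ \dots,\ \nu_{s,k},\qquad \nu_{i+1,k}/\nu_{i,k}\to0 .$$

Each breakpoint either tends to $\infty$ or stays within a bounded factor of one of these scales. Set $\nu_{s+1,k}=0$.

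*Limits at each scale.* For $i\ge1$, apply Lemma 2.4 at $\nu=\nu_{i,k}$. The matrices $G$ are bounded and the subspaces $L$ lie in a compact set, so both converge along a further subsequence. Hence

$$X_k(\eta\nu_{i,k})\to\gamma_i(\eta)=G_iZ_{L_i}(\eta)G_i$$

uniformly on compact sets of $\eta>0$. By Lemma 2.1, $\gamma_i$ takes its values in $\mathcal P^*$, so it is either an arc or a constant. The same convergence holds for $i=0$ with $\gamma_0(\eta)=X(\eta,\omega)$.

*No motion between scales.* Let $\varepsilon>0$, and for $0\le i\le s$ set

$$J_i=\{\mu>0:R\nu_{i+1,k}\le\mu\le\nu_{i,k}/R\}.$$

By Lemma 2.3, if $R$ is large, then for all large $k$ the function $X_k$ varies by at most $\varepsilon$ on each $J_i$. Letting $k\to\infty$ gives $\|\gamma_i(1/R)-\gamma_{i+1}(R)\|\le\varepsilon$ for $i<s$. Letting $R\to\infty$ and then $\varepsilon\to0$ gives $\gamma_i(0)=\gamma_{i+1}(\infty)$.

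*The uniform estimate.* Let

$$\tilde X_k(\mu)=\gamma_0(\mu)+\sum_{i=1}^s[\gamma_i(\mu/\nu_{i,k})-\gamma_i(\infty)].$$

Enlarge $R$ so that each $\gamma_i$ is within $\varepsilon$ of $\gamma_i(0)$ on $[0,1/R]$, and, for $i\ge1$, within $\varepsilon$ of $\gamma_i(\infty)$ on $[R,\infty]$. For $\mu=\eta\nu_{i,k}$ with $1/R\le\eta\le R$, the sum telescopes, and both $X_k(\mu)$ and $\tilde X_k(\mu)$ tend uniformly to $\gamma_i(\eta)$. On $J_i$, both are within $2\varepsilon+o(1)$ of $\gamma_i(0)$. These ranges cover $(0,1]$, so $\sup\|X_k-\tilde X_k\|\to0$.

Deleting the constant $\gamma_i$ leaves a chain and proves (2). The same description of $\tilde X_k$ gives the Hausdorff convergence.

*The number of arcs.* Choose a linear functional $\phi$ that is nonconstant on every arc. This excludes only finitely many proper subspaces. Let $P_k$ be the polynomial that Lemma 2.2 gives for $\phi$ and $\omega^k$.

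For each arc there is a compact interval of $\eta$ on which $\phi(\gamma_i)$ varies by a positive amount. For large $k$, Lemma 2.3 therefore places a breakpoint of $P_k$ within a bounded factor of $\nu_{i,k}$. Different arcs require different breakpoints, so $r\le2^N$. ■

For a linear program with a fixed matrix, the chain is short and can be read from the costs. This extends [12, Theorem 4.1] from linear to arbitrary cost perturbations. For a face $F$ of the unperturbed feasible region, let $c_F$ be the orthogonal projection of $c$ onto the space of directions of $F$.

**Corollary 3.1** *Consider an admissible linear program with $A$ fixed and $(b^k,c^k)\to(b,c)$. Along the subsequence of Theorem 3.1, there are faces $\mathcal P^*=F_1\supsetneq\dots\supsetneq F_{r+1}$ and directions $\delta_1,\dots,\delta_r$ such that*

$$c^k_{F_i}/\|c^k_{F_i}\|\to\delta_i,\qquad F_{i+1}=\operatorname*{argmin}_{x\in F_i}\delta_i^Tx,\qquad c^k_{F_{r+1}}=0\ \text{ for large }k.\tag{3}$$

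*The arc $\gamma_i$ is the central path of $\delta_i$ over $F_i$, and $r\le\dim\mathcal P^*$. The whole sequence of paths converges as sets if, and only if, (3) holds along the whole sequence for one such list of faces and directions.*

**Proof:** Suppose that $x(\mu_k,\omega^k)\to\hat x$, where $\hat x$ is in the relative interior of $F$. Let $\hat x^{-1}$ be the vector of reciprocals on the support of $\hat x$, with zeros elsewhere. The directions of $F$ are the null vectors of $A$ with support in that of $\hat x$. The optimality conditions therefore give

$$c^k_F/\mu_k\to(\hat x^{-1})_F.\tag{4}$$

All matrices are diagonal, so the support of $\gamma_i(\eta)$ is the same for all $0<\eta<\infty$. These points thus lie in the relative interior of one face $F_i$. By (4), $c^k_{F_i}/\nu_{i,k}$ has a limit $\delta$, and $(\gamma_i(\eta)^{-1})_{F_i}=\delta/\eta$.

So $\gamma_i$ is the central path of $\delta$ over the polytope $F_i$, and $\delta\neq0$ because $\gamma_i$ is not constant. This path runs from the analytic center of $F_i$ to the analytic center of the optimal face of $\delta$ [15]. Matching the ends of the arcs proves the first two relations in (3).

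Suppose that $\mu_k=\|c^k_{F_{r+1}}\|$ is positive infinitely often. Then $\mu_k=o(\nu_{r,k})$, where $\nu_{0,k}=1$. By (2), $x(\mu_k,\omega^k)$ tends to the analytic center of $F_{r+1}$. The right side of (4) is then zero while the left side has norm one, a contradiction.

Finally, the relations (3) determine the limit set. Conversely, the limit set determines them recursively. Either its only point in the relative interior of $F_i$ is the analytic center, and the list ends, or any other such point $\hat x$ gives $\delta_i$ as the direction of $(\hat x^{-1})_{F_i}$. Applying this to all subsequences proves the last claim. ■

## 4 Characterizing Convergence Under Parameterized Perturbations

In this section $\omega(\tau)$, $\tau\ge0$, is continuous and semialgebraic, and $\omega(0)$ is admissible. Polynomial perturbations of $\mathcal A$, $b$ and $C$ are included. We write $X(\mu,\tau)$ for $X(\mu,\omega(\tau))$.

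**Theorem 4.1** *There are unique rational numbers $0<q_1<\dots<q_r$, with $r\le2^N$, and a unique chain $\gamma_1,\dots,\gamma_r$ for $\omega(0)$, such that as $\tau\downarrow0$,*

$$\sup_{0<\mu\le1}\Big\|X(\mu,\tau)-X(\mu,0)-\sum_{i=1}^r\big[\gamma_i(\mu/\tau^{q_i})-\gamma_i(\infty)\big]\Big\|\to0.\tag{5}$$

**Proof:** Each coordinate of $X(\mu,\tau)$ is semialgebraic, so it satisfies a nonzero polynomial equation $\sum_jp_j(t,\tau)\mu^j=0$. For each nonzero $p_j$ there is an integer $o_j$ with $\|p_j(\cdot,\tau)\|=\Theta(\tau^{o_j})$. A breakpoint is a value of $\mu$ at which two terms $\|p_j\|\mu^j$ agree. Hence it lies within a bounded factor of $\tau^q$, for some $q$ in a fixed finite set of rationals.

Use the powers $\tau^q$ with $q>0$ as the scales in the proof of Theorem 3.1. At $\nu=\tau^q$, the matrix $G$ and the orthogonal projector onto $L$ in Lemma 2.4 are bounded semialgebraic functions of $\tau$. They converge as $\tau\downarrow0$, so no subsequence is needed. The rest of that proof, including the count of the arcs, applies unchanged.

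For uniqueness, (5) shows that $\lim_{\tau\downarrow0}X(\eta\tau^q,\tau)$ exists for all $q,\eta>0$. This limit depends on $\eta$ exactly when $q$ is one of the $q_i$, and it then equals $\gamma_i(\eta)$. ■

We call $q_1,\dots,q_r$ the *critical exponents*. Define the vector of ratios and the map that evaluates the chain by

$$\theta(\mu,\tau)=\Big(\frac{\mu}{\tau^{q_1}},\dots,\frac{\mu}{\tau^{q_r}}\Big),\qquad\Gamma(\theta)=X^*+\sum_{i=1}^r[\gamma_i(\theta_i)-\gamma_i(\infty)].$$

The map $\Gamma$ is continuous on $[0,\infty]^r$.

**Corollary 4.1** *Let $\mu$ and $\tau$ tend to zero through positive values.*

1. *A sequence $X(\mu_k,\tau_k)$ converges if, and only if, $\Gamma$ is constant on the set of cluster points of $\theta(\mu_k,\tau_k)$. In particular, it converges if each ratio does.*
2. *Along a continuous curve, $X(\mu,\tau)$ converges if, and only if, each ratio $\mu/\tau^{q_i}$ converges.*

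**Proof:** By (5), $X(\mu,\tau)-\Gamma(\theta(\mu,\tau))\to0$, which proves part 1.

Since the $q_i$ increase, every cluster point of $\theta$ has the form $(0,\dots,0,\eta,\infty,\dots,\infty)$. These points form a simple path made of $r$ edges, and $\Gamma$ equals $\gamma_i(\eta)$ on the $i$-th edge. The cluster set of a continuous curve is connected. If it has more than one point, it contains an interval of some edge. A nonconstant analytic function is not constant on an interval, so $X$ does not converge. ■

The two parts differ because a chain can pass through the same matrix more than once. This happens in Theorem 5.3.

Infeasible-interior-point methods use separate parameters for the two residuals, and they commonly keep both within a multiple of $\mu$. In that region only two ratios matter. Fix admissible $(\mathcal A,b,C)$ and a starting pair $X^0,S^0\succ0$. For $\rho,\tau\in[0,1]$, let $X(\mu,\rho,\tau)$ be the central point for the data

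$$\big(\mathcal A,\ (1-\rho)b+\rho\,\mathcal AX^0,\ (1-\tau)C+\tau S^0\big).$$

**Theorem 4.2** *There is an analytic map $\Xi:[0,\infty)^2\to\mathcal P^*$ with $\Xi(0,0)=X^*$ such that, for every $M$,*

$$\sup_{0\le\rho,\tau\le M\mu}\|X(\mu,\rho,\tau)-\Xi(\rho/\mu,\tau/\mu)\|\to0\quad\text{as }\mu\downarrow0 .$$

**Proof:** Let $G_\mu$ and $L_\mu$ be given by Lemma 2.4 for the unperturbed data at $\nu=\mu$. Let $H_\mu=\sqrt\mu\,G_\mu^{-1}=S(\mu)^{1/2}$. These are bounded and semialgebraic in $\mu$, so they have limits $G$, $L$ and $H$.

Substitute $X=G_\mu ZG_\mu$. Then $X(\mu,\rho,\tau)$ corresponds to the central point, at parameter 1, of the program with affine space and cost

$$(1-\rho)I+\tfrac\rho\mu H_\mu X^0H_\mu+L_\mu\qquad\text{and}\qquad(1-\tau)I+\tfrac\tau\mu G_\mu S^0G_\mu .$$

If $(\rho/\mu,\tau/\mu)\to(\alpha,\beta)$, these tend to $I+\alpha HX^0H+L$ and $I+\beta GS^0G$. The limiting program is admissible because both displayed matrices are positive definite. Let $Z(\alpha,\beta)$ be its central point at parameter 1, and set $\Xi=GZG$. Lemmas 2.1 and 2.2 complete the proof. ■

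As a consequence, Holder's criterion holds for typical cost directions, with or without strict complementarity.

**Corollary 4.2** *Let only the cost be perturbed, to $C+\tau\Delta C$. Suppose that $\mathcal P^*$ has more than one point and that $\Delta C$ has a unique minimizer $X^\dagger$ over $\mathcal P^*$. For $\mu_k,\tau_k\downarrow0$, the sequence $X(\mu_k,\tau_k)$ converges if, and only if, $\mu_k/\tau_k$ does.*

**Proof:** Let $\bar S$ be strictly dual feasible. After rescaling $\Delta C$, we may assume that $S^0=\bar S+\Delta C\succ0$. Theorem 4.2 then applies with $\rho=0$. If $\tau/\mu\to\beta<\infty$, the limit is $\Xi(0,\beta)$.

Lemma 2.1 and the optimality of $X^\dagger$ for $C$ give

$$\langle\Delta C,X(\mu,\tau)-X^\dagger\rangle\le n\mu/\tau .$$

So the limit is $X^\dagger$ if $\tau/\mu\to\infty$. The same inequality shows that $\Xi(0,\beta)\to X^\dagger$ as $\beta\to\infty$.

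It remains to show that these limits are distinct. By Lemma 2.1, every optimal $X$ satisfies $X\preceq nX^*$. Thus $X^*$ is in the relative interior of $\mathcal P^*$, and $X^*\ne X^\dagger$. Hence $Z(0,\beta)$ is not constant in $\beta$.

The point $Z(0,\beta)$ minimizes a fixed strictly convex function plus $\beta\langle S^0,GZG\rangle$ over $I+L$. This linear term is not constant on $I+L$, so different values of $\beta$ have different minimizers. Adding the strict optimality inequalities for two values of $\beta$ shows that $\langle S^0,\Xi(0,\beta)\rangle$ is strictly decreasing. ■

## 5 Linear Cost Perturbations with Long Chains

We now fix $\mathcal A$ and $b$ and use the cost $C+\tau\Delta C$. Our programs are written as linear matrix inequalities. In each of them, $X$ is an injective affine function of the listed variables, so they have the form (1).

The first tool converts a linear perturbation into one of higher order. Let $J_j(\tau)$ be the tridiagonal matrix of order $j+1$ with diagonal $(0,1,\dots,1)$ and with $\tau$ in each position next to the diagonal. Define $\sigma_0=0$ and $\sigma_j=-\tau^2/(1+\sigma_{j-1})$.

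**Lemma 5.1** *Let $\tau$ be small and $\ell>0$. The minimum of $\langle J_j(\tau),Y\rangle-\mu\ln\det Y$ over all $Y\succ0$ with upper left entry $\ell$ equals $\sigma_j\ell-\mu\ln\ell$, plus a term independent of $\ell$. For bounded $\ell$, the other entries of the minimizer are $O(\tau+\mu)$. Moreover, $\sigma_{j-1}-\sigma_j=\tau^{2j}(1+o(1))$ for $j\ge1$.*

**Proof:** The case $j=0$ is immediate. For $j\geq1$, let $K\succ0$ be $J_j(\tau)$ without its first row and column, and write

$$Y=\begin{pmatrix}\ell&y^T\\ y&yy^T/\ell+U\end{pmatrix}.$$

The objective is

$$2\tau y_1+y^TKy/\ell+\langle K,U\rangle-\mu\ln\ell-\mu\ln\det U .$$

It is minimized by $y=-\tau\ell K^{-1}e_1$ and $U=\mu K^{-1}$. The first two terms then sum to $-\tau^2(K^{-1})_{11}\ell$, which is $\sigma_j\ell$ by induction on Schur complements. The last claim follows from $\sigma_0-\sigma_1=\tau^2$ and

$$\sigma_j-\sigma_{j+1}=\frac{\tau^2(\sigma_{j-1}-\sigma_j)}{(1+\sigma_j)(1+\sigma_{j-1})}.\qquad ■$$

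The next result is a converse to Theorem 3.1 for arcs that come from bounded programs.

**Theorem 5.1** *Let $Z_1,\dots,Z_r$ be nonconstant central paths of admissible programs with bounded feasible regions. Let $\pi_1,\dots,\pi_r$ be affine maps into $\mathbb R^d$ with $\pi_jZ_j(0)=\pi_{j+1}Z_{j+1}(\infty)$. Then there are an admissible, strictly complementary program, a direction $\Delta C$ that vanishes on its optimal set, and an affine map $\pi$ with the following property. The critical exponents are $2,4,\dots,2r$, and $\pi\gamma_j$ is a reparameterization of $\pi_jZ_j$. In particular, every polygonal curve is an affine image of such a chain.*

**Proof:** Let $C_j$ be the cost of the $j$-th program, and let $W_j$ be its matrix variable. Set $t_j=\langle C_j,W_j-Z_j(\infty)\rangle$, and scale $C_j$ so that $|t_j|<1$ on the feasible region.

Take the product of the feasible regions. For each $j$, add two blocks of orders $j$ and $j+1$. Their upper left entries are $1+t_j$ and $1-t_j$, and their other entries are free. Give them the costs $J_{j-1}(\tau)$ and $J_j(\tau)$, and give $W_j$ no cost.

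At $\tau=0$, the optimal set consists of the feasible points whose free entries vanish. It is compact, so the program is admissible. A relative interior point of this set is strictly complementary to $S=C$. The direction $\Delta C$ involves only free entries.

By Lemma 5.1, the central value of $W_j$ minimizes

$$\epsilon_jt_j-\mu\ln\det W_j-\mu\ln(1-t_j^2),\qquad\epsilon_j=\sigma_{j-1}-\sigma_j .$$

Let $t(\eta)$ be the value of $t_j$ at $Z_j(\eta)$. It increases with $\eta$, and $t(\infty)=0$. The optimality conditions show that the minimizer is $Z_j(\eta)$, where

$$\frac{\epsilon_j}{\mu}=\frac1\eta-\frac{2t(\eta)}{1-t(\eta)^2}.$$

The right side decreases continuously from $\infty$ to $0$. So in the limit, $W_j$ traverses $Z_j$ as $\mu/\tau^{2j}$ runs from $\infty$ to $0$, while the other factors stay at the ends of their paths. The map

$$\pi=\sum_{j}\pi_jW_j-\sum_{j\ge2}\pi_jZ_j(\infty)$$

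has the required property. A segment is an affine image of the central path of an interval, which gives the last claim. ■

This construction uses a new block for each arc. To obtain exponentially many arcs, we let the program compute with orders of magnitude.

**Definition 5.1** *A **circuit** is a list of functions $f_1,\dots,f_s$ on $[0,1]$ with $f_1(\xi)=\xi$ and $f_2(\xi)=1$. Each later function is the minimum, maximum or mean of two earlier entries, or half of an earlier entry. An **output** is a difference $F=f_j-f_i$ such that $F(1)\ne0$, $F$ has finitely many zeros in $(0,1)$, and $F$ changes sign at each of them.*

**Lemma 5.2** *From a circuit of length $s$ with outputs $F_1,\dots,F_d$, one can construct in polynomial time an admissible, strictly complementary program and a cost direction with the following properties.*

1. *The blocks have order at most two, $N=O(s+d)$, and the coefficients are integers of absolute value at most two.*
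2. *The critical exponents are $1$ and the numbers $1+2/\xi$, where $\xi\in(0,1)$ is a zero of some output. The first arc is the central path of $\Delta C$ over the optimal set.*
3. *Let $\mu=\eta\tau^q$ with $q>1$ and $\tau\downarrow0$. All variables tend to zero except $z_1,\dots,z_d$, whose limits lie in $[0,1/5]$. With $\xi=\min\{1,2/(q-1)\}$, the limit of $z_h$ is $1/5$ if $F_h(\xi)>0$ and is $0$ if $F_h(\xi)<0$.*

**Proof:** *The program.* For each output $f_j-f_i$, append $f_j/2$ to the circuit. Introduce a variable $x_l$ for each $f_l$, together with variables $u,v,w$. Minimize

$$u+\tau(x_1+x_2+2w)$$

subject first to

$$\begin{pmatrix}1+v&w\\ w&u\end{pmatrix}\succeq0,\qquad\begin{pmatrix}1&v\\ v&x_1\end{pmatrix}\succeq0,\qquad x_2\ge0,\qquad 1-x_1-x_2\ge0 .$$

For each $l\ge3$, impose $x_l\ge0$ and the constraint in Table 1.

| Definition of $f_l$ | Constraint on $x_l$ | Largest feasible $x_l$ |
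|---|---|---|
| $\min(f_i,f_j)$ | $x_i+x_j-x_l\ge0$ | $x_i+x_j$ |
| $\max(f_i,f_j)$ | $x_i-x_l\ge0,\ x_j-x_l\ge0$ | $\min(x_i,x_j)$ |
| $(f_i+f_j)/2$ | $\begin{pmatrix}x_i&x_l\\ x_l&x_j\end{pmatrix}\succeq0$ | $\sqrt{x_ix_j}$ |
| $f_i/2$ | $\begin{pmatrix}x_i&x_l\\ x_l&1\end{pmatrix}\succeq0$ | $\sqrt{x_i}$ |

Table 1: The constraints that encode a circuit.

For each output $F=f_j-f_i$, let $l$ be the index of $f_j/2$. Add two new variables $z$ and $p$, with

$$\begin{pmatrix}1+z&p\\ p&x_i\end{pmatrix}\succeq0,\qquad1-z\ge0,\qquad p+x_l\ge0.\tag{6}$$

To find a strictly feasible point, take $u=1$ and $x_1=x_2=1/3$. Set $v$, $w$ and every $z$ and $p$ to zero, and set each later $x_l$ to half of its largest value. At $\tau=0$, the optimal set is defined by $u=w=0$ and is compact. Its relative interior points have rank $n-1$, and they are strictly complementary to the matrix with a single one in the position of $u$. This proves admissibility, strict complementarity and part 1.

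*Reduction.* Apply Lemma 5.1 with $j=1$ to the first block. It shows that $u,w\to0$. It also shows that the other variables form the central point, at parameter $\nu=\mu/\tau$, of a reduced program. In that program the first block is replaced by $1+v\ge0$, and the cost is

$$x_1+x_2-\tau v+\tau^2/4=(x_1-v^2)+x_2+(v-\tau/2)^2.\tag{7}$$

The reduced feasible region is compact, and it is a copy of the original optimal set. For small $\tau$, the minimum of (7) is zero.

If $\nu\to\infty$, the central point tends to the analytic center of this region, so no exponent below 1 is critical. If $\nu\to\eta\in(0,\infty)$, it tends to the central point for the cost $x_1+x_2$. So $1$ is critical, and the first arc is as stated.

*Orders of magnitude.* Now let $\nu,\tau\to0$, and define $\xi\in(0,1]$ by $\nu^\xi=\max(\nu,\tau^2)$. We claim that at the central point

$$x_l=\Theta\big(\nu^{f_l(\xi)}\big)\quad\text{for every }l,\tag{8}$$

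with constants that depend only on the program.

The gap of the central point is $O(\nu)$. By (7), this gives $x_2=O(\nu)$ and $x_1=O(\nu+\tau^2)$. The last column of Table 1 then gives the upper bound in (8) by induction.

For the lower bound, take $v=\tau/2$, $x_1=\tau^2/4+\nu$ and $x_2=\nu$. Make each later $x_l$ as large as possible, and set every $z$ and $p$ to zero. This point is feasible, has gap $2\nu$, and satisfies (8). Each $x_l$ is a diagonal entry of $X$, so Lemma 2.1 gives the lower bound for the central point.

By induction there is a $c>0$ with $f_l(\xi)\ge c\xi$ for all $l$. Hence every $x_l$ tends to zero, and so do $v$ and every $p$.

*The variables $z$.* The pair $(z,p)$ occurs only in (6). At the central point it therefore maximizes

$$\ln\big((1+z)x_i-p^2\big)+\ln(1-z)+\ln(p+x_l).$$

Set $\bar p=p/\sqrt{x_i}$ and $\kappa=x_l/\sqrt{x_i}$. The optimality conditions are

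$$z=\bar p^{\,2}/2,\qquad\tfrac52\bar p^{\,2}+2\kappa\bar p=1,\qquad\bar p>0 .$$

So $0<z<1/5$. Moreover, $z\to1/5$ as $\kappa\to0$, and $z\to0$ as $\kappa\to\infty$. By (8), $\kappa=\Theta(\nu^{F(\xi)/2})$. For $\mu=\eta\tau^q$ we have $\xi\to\min\{1,2/(q-1)\}$, which proves part 3.

If no output vanishes at this value of $\xi$, the limit does not depend on $\eta$, so $q$ is not critical. If an output does vanish there, it changes sign, and the limits for exponents just below and just above $q$ differ. By (5), $q$ is then critical. This proves part 2. ■

The outputs that we need come from repeatedly folding the interval. Define

$$D_0(\xi)=\xi-\tfrac12,\qquad D_j=|D_{j-1}|-2^{-j-1}.$$

By induction, $D_j$ is affine with slope $\pm1$ on each dyadic interval of length $2^{-j}$, and it vanishes at the midpoint. We use two consequences.

- The vector of signs of $(D_0,\dots,D_{d-1})$ takes each of its $2^d$ values on exactly one open dyadic interval of length $2^{-d}$.
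- At each point $i/2^d$ with $0<i<2^d$, exactly one of these functions vanishes, and it changes sign there.

**Theorem 5.2** *For every $d\ge1$ there are an admissible, strictly complementary program with $N=O(d)$ and a linear cost perturbation with exactly $2^d$ critical exponents. The blocks have order at most two, and the coefficients are integers of absolute value at most two. The last $2^d-1$ arcs are edges of a $d$-dimensional cube, and they form a path through all of its vertices.*

*Consequently, the largest number of arcs in Theorems 3.1 and 4.1, over all block structures of dimension at most $N$, is $2^{\Theta(N)}$.*

**Proof:** Start with $g_0=\xi$, $h_0=1/2$ and $a_0=1/4$, and set

$$g_{j+1}=\tfrac12\max(g_j,h_j),\qquad h_{j+1}=\tfrac12\big(\min(g_j,h_j)+a_j\big),\qquad a_{j+1}=a_j/4 .$$

Each step adds six entries to the circuit. Since $a_j=4^{-j-1}$, induction gives $g_j-h_j=2^{-j}D_j$. Apply Lemma 5.2 with these outputs for $0\le j<d$.

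The critical exponents are $1$ and $1+2^{d+1}/i$ for $0<i<2^d$. Between consecutive exponents above 1, and before the first and after the last of them, the limit of $(z_1,\dots,z_d)$ is a vertex of $[0,1/5]^d$. It is the vertex given by the signs of the $D_j$, so each vertex occurs once. On each of the intervening arcs, one coordinate moves within $[0,1/5]$ from one end to the other, and all other variables are constant. The matching upper bound is $r\le2^N$. ■

In linear programming, the optimal partition and a rank computation settle whether the ratio $\mu/\tau$ matters, and no other ratio ever does [12]. Unless P = NP, there is no efficient test of this kind for (1).

**Theorem 5.3** *From a Boolean formula in conjunctive normal form with $m$ satisfying assignments, one can construct in polynomial time an admissible, strictly complementary program and a linear cost perturbation with exactly $1+2m$ critical exponents, one of which is $1$.*

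*Hence counting the critical exponents is #P-hard. It is also coNP-hard to decide whether $X(\mu_k,\tau_k)$ converges for all $\mu_k,\tau_k\downarrow0$ for which $\mu_k/\tau_k$ converges. Both statements hold for blocks of order at most two and integer coefficients of absolute value at most two.*

**Proof:** Number the Boolean variables $0,\dots,d-1$. Represent variable $j$ by $D_j$ and its negation by $-D_j$. For each clause, let $K$ be the maximum of the functions that represent its literals. With $K$ ranging over the clauses, set

$$F=\min\Big\{\xi,\ 1-\xi,\ \min_j|D_j|,\ \min K\Big\}-2^{-d-2}.$$

The minimum of the first three terms is the distance from $\xi$ to the nearest multiple of $2^{-d}$.

Consider a dyadic interval of length $2^{-d}$, and read its sign vector as a truth assignment.

- If the assignment falsifies a clause, then $K\le0$ for that clause, and $F<0$ on the closed interval.
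- If the assignment satisfies the formula, then every $K$ is at least $\min_j|D_j|$. So $F$ is the distance to the nearer endpoint minus $2^{-d-2}$. It has exactly two zeros in the interval and changes sign at both.

Thus $F$ has $2m$ zeros, and $F(1)<0$.

It remains to obtain a positive multiple of $F$ from a short circuit. Say that a pair $(f,g)$ of circuit entries represents a function $E$ at level $e$ if $f-g=2^{-e}E$. The pairs $(\xi,\xi/2)$ and $(1,1/2)$ represent $\xi$ and $1$ at level one. The proof of Theorem 5.2 represents $D_j$ at level $j$.

Swapping the two entries represents $-E$. Halving both entries represents $E$ at the next level, or $E/2$ at the same level. If $(f,g)$ and $(f',g')$ represent $E$ and $E'$ at the same level, then

$$\Big(\frac{f+f'}2,\ \frac{g+g'}2\Big)\qquad\text{and}\qquad\Big(\max\Big\{\frac{f+g'}2,\frac{f'+g}2\Big\},\ \frac{g+g'}2\Big)$$

represent $E+E'$ and $\max(E,E')$ at the next level. So $F$ is represented by a circuit of polynomial length, and Lemma 5.2 gives the program.

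If $m=0$, the only critical exponent is $1$, and Corollary 4.1 shows that convergence of $\mu_k/\tau_k$ suffices. If $m>0$, there is a critical exponent $q>1$. Let $\mu_k=\eta_k\tau_k^q$, where $\eta_k$ alternates between two values at which the corresponding arc differs, and let $\tau_k$ decrease fast enough that $\mu_k$ decreases. Then $\mu_k/\tau_k\to0$, but $X(\mu_k,\tau_k)$ does not converge. The hardness claims follow from those of unsatisfiability and of counting satisfying assignments [23]. ■

## 6 Conclusions and Future Research

For strictly feasible semidefinite programs, every set limit of perturbed central paths is the unperturbed path followed by a finite chain of linear images of central paths. For semialgebraic one-parameter perturbations, finitely many monomial ratios decide convergence. A linear program with a fixed matrix has at most $\dim\mathcal P^*$ arcs, and at most one if the cost changes linearly. With blocks of order two, a linear cost perturbation already produces $2^{\Theta(N)}$ arcs in the worst case, even under strict complementarity. While the residuals remain $O(\mu)$, only their two ratios to $\mu$ matter.

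Three questions remain open.

1. The order $2^{\Theta(N)}$ is attained with small blocks. For one block of order $n$, our bounds are $2^{\Omega(n)}$ and $2^{n(n+1)/2}$.
2. Theorem 5.1 realizes the arcs that come from bounded programs. We do not know whether linear cost perturbations also realize every arc that comes from an unbounded one.
3. If the two residual parameters vary independently and are much larger than $\mu$, Theorem 3.1 describes the limits along subsequences, but we have no explicit list of ratios that decides convergence.
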